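# Event-Based Identification of Neuron Growth with Sensing at Soma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the jumps of a sample-and-hold input let the soma of a neuron measure its own axon. We consider the full nonlinear moving-boundary model of tubulin-driven growth, with unknown initial state and unknown constants. Only the input and the tubulin concentration at the soma are recorded. From the exact record near one jump, explicit formulas give the three transport constants, and the length and growth speed of the axon at that instant. If the growth-rate constant is known, or if the speeds at two jumps differ, the record determines all seven constants and the whole solution. This determination is Lipschitz stable away from the initial time, under a priori bounds that in the second case include a lower bound on the speed difference. Without jumps, uniqueness can fail: for any constants there are, on some time interval, two axons of different lengths with the same record. Every input that admits such a pair with equal constants is real analytic.

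## I. Introduction

An axon elongates when tubulin, produced in the soma, reaches the growth cone and is assembled there. A therapy that aims at a prescribed length therefore needs information about a tip that may be far from the point of actuation. How the cell itself senses its length is also a subject of research in neuroscience [1].

Diehl et al. [2] model this process by a PDE coupled to two ODEs through a moving boundary. Backstepping controllers for the model have been designed in continuous time [3], with event-triggering [4], and with periodic event-triggering [5]. They use the full state and known constants. The observer in [6] measures the axon length and the flux at the growth cone. For the related Stefan problem, the authors of [7] single out estimation from the actuated end alone as challenging, because the interface position must then be estimated too.

In [4], [5], the jumps of the held input are a source of error. We ask what information they produce: *can the soma learn the state of the axon from its own response to the injections?*

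The closest results come from inverse problems. Ikehata's enclosure method [8] extracts a fixed boundary from the Laplace transform of one measurement, with zero initial data. A moving conductivity interface is recovered in [9] from a Dirichlet-to-Neumann map. For general unknown time-varying boundaries, the optimal stability is logarithmic [10]. Uniqueness and conditional stability for a fluid–solid interface are studied in [11]. With unknown initial data, even a fixed length need not be determined [12]. Uniqueness of a fixed domain for linear equations is obtained in [13] by combining time analyticity with a suitable change of the source at a positive time. Analytic continuation is also used to remove unknown initial data in [14]. We borrow this idea and the exponential test functions of [8]. Here the boundary moves by a nonlinear law, and its constants are unknown along with the initial state.

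This paper contributes:

1. Explicit formulas for the transport constants, and for the length and growth speed at an event (Theorem 1).
2. Global uniqueness of the state and all constants, from one event if the growth-rate constant is known, and otherwise from two events with different speeds (Theorem 2).
3. Pairs of axons with equal constants that the soma cannot distinguish, and a proof that only analytic inputs admit them (Theorem 3).
4. Lipschitz stability in item 2 under a priori bounds (Theorem 4).

The identification results do not require closeness to a steady state.

## II. Modeling of Axon Growth

This section describes the plant, the measurement, and an auxiliary system.

### A. Moving-boundary model

The model of [4] is

$$c_t=Dc_{xx}-ac_x-gc,\qquad 0<x<l(t),\tag{1}$$

$$c_x(0,t)+c(0,t)=-q(t),\tag{2}$$

$$\ell\,\dot c_{\rm c}=F(c_{\rm c})-Dp,\qquad \dot l=r(c_{\rm c}-c_\infty),\tag{3}$$

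where $c_{\rm c}(t)=c(l(t),t)$, $p(t)=c_x(l(t),t)$, and

$$F(k)=(a-g\ell)k-r(k+\rho)(k-c_\infty).$$

Here $c$ is the tubulin concentration and $l$ is the axon length. In the notation of [4], $q=q_{\rm s}$, $\ell=l_{\rm c}$, $r=r_{\rm g}$ and $\rho=\tilde r_{\rm g}l_{\rm c}/r_{\rm g}$. The constants are

$$\theta=(D,a,g,\ell,\rho,c_\infty,r)\in(0,\infty)^7 .$$

A *solution* on $[0,T]$ has $0<l\in C^1$, $c_{\rm c}\in H^1(0,T)$, and

$$f(\xi,t):=c(\xi l(t),t)\in H^1(0,T;L^2(0,1))\cap L^2(0,T;H^2(0,1)).$$

Thus $f\in C([0,T];H^1)$, and $p$ and $\|c_x(\cdot,t)\|_\infty$ belong to $L^2(0,T)$. A second solution is marked by hats, and

$$\operatorname{dist}(t)=|l(t)-\hat l(t)|+\|f(\cdot,t)-\hat f(\cdot,t)\|_{H^1(0,1)}.$$

### B. Sample-based input and soma record

The *record* of a solution is the pair $(q,y)$, where $y(t)=c(0,t)$. An input is *sample-based* if it is piecewise constant, with nonzero jumps at *events* $0<t_1<\dots<t_K<T$, where $K\ge1$.

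The rule that generates the events is irrelevant. The trigger of [4] fires when the holding error reaches a positive threshold, so its updates after time zero are events in this sense.

### C. Two-cone system and fixed-domain form

The *two-cone system* is (1) on $l(t)<x<\hat l(t)$, with (3) imposed at both ends, with the same signs and constants. It has no input.

For the plant with constant $q$, put

$$w(\xi,t)=e^{\xi l}(f+q)-e^{l}(c_{\rm c}+q),\qquad W=(w,c_{\rm c},l).$$

Then $w_\xi(0,t)=w(1,t)=0$. For the two-cone system, put

$$w(\xi,t)=c(l+\xi(\hat l-l),t)-(1-\xi)c_{\rm c}-\xi\hat c_{\rm c},\qquad W=(w,c_{\rm c},\hat c_{\rm c},l,\hat l).$$

Then $w(0,t)=w(1,t)=0$. In either case, let $V$ be the subspace of $H^1(0,1)\times\mathbb R^n$ defined by the Dirichlet conditions. Both systems take the form

$$\dot W=\mathcal G(W,\theta):=(\kappa w_{\xi\xi},0)+\mathcal F+\mathcal B_0w_\xi(0)+\mathcal B_1w_\xi(1).\tag{4}$$

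Here $\kappa$ is $D$ divided by the squared length of the interval. The maps $\mathcal F,\mathcal B_0,\mathcal B_1$ are analytic in $(W,\theta)$ wherever that length is positive, with values in $L^2\times\mathbb R^n$. For the plant, $\|W-\hat W\|_V$ is locally equivalent to $\operatorname{dist}$.

## III. Continuation in Time and in Space

### A. Analyticity between events

**Lemma 1.** *System (4) has a unique local solution for every initial state in $V$ of positive length. Let $W^*$ be a solution on $[T_0,T_1]$ with constants $\theta^*$, where $g=0$ is allowed. There are $\alpha\in(0,1)$ and $C$ with the following properties.*

*Every solution with $(W(T_0),\theta)$ within $\alpha$ of $(W^*(T_0),\theta^*)$ exists on $[T_0,T_1]$. For $T_0\le\tau<t\le T_1$, any two such solutions extend holomorphically to the disc $|t'-t|\le\alpha(t-\tau)$. On that disc they are bounded by $C$ and satisfy*

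$$\|W(t')-\hat W(t')\|_V\le C\big(\|W(\tau)-\hat W(\tau)\|_V+|\theta-\hat\theta|\big).$$

*Proof.* We use Angenent's parameter method [15]. Let

$$\mathbb E=H^1(0,h;L^2\times\mathbb R^n)\cap L^2(0,h;H^2\times\mathbb R^n)\subset C([0,h];V),$$

with the boundary conditions imposed. The traces in (4) are bounded by $C\|w\|_{H^1}^{1/2}\|w\|_{H^2}^{1/2}$, so they are of lower order whatever their signs. Freezing $\kappa$ at its initial value gives a contraction in $\mathbb E$ for small $h$, and hence a local solution.

The linearization of (4) about a solution, and the equation for the difference of two solutions, have the form

$$\dot Z-(\kappa z_{\xi\xi},0)-B(t)Z=G,$$

where $z$ is the first component of $Z$ and

$$\|B(t)Z\|\le k(t)\|Z\|_V+C\|Z\|_V^{1/2}\|z_{\xi\xi}\|^{1/2},\qquad k\in L^2(0,h).$$

Test the first equation with $-z_{\xi\xi}$ and the others with the remaining components. Young's and Gronwall's inequalities give

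$$\|Z\|_{\mathbb E}\le C(\|Z(0)\|_V+\|G\|_{L^2}).$$

This proves uniqueness. By the method of continuity, it also shows that the linearized initial value problem is an isomorphism.

Apply the holomorphic implicit function theorem to $\dot W=\mu\mathcal G(W,\theta)$ at $\mu=1$. The solution is a bounded holomorphic function of $(\mu,W(0),\theta)$ on a complex neighborhood, with values in $\mathbb E$. By Cauchy's estimates it is Lipschitz on a smaller neighborhood. For real $\mu$ it equals $W(\mu t)$, which gives the extension in time.

Finitely many such neighborhoods cover the compact orbit of $W^*$. This proves the claim when $t-\tau$ is less than a fixed number. Concatenation, with a smaller $\alpha$, gives the rest. ∎

### B. Continuation along the axon

**Lemma 2.**

*(a) Let two solutions of (1), with $c_t,c_{xx}\in L^2$, be defined on the same side of a $C^1$ curve $x=\gamma(t)$. If their Cauchy data $(c,c_x)$ agree on the curve, then they agree on every horizontal segment that starts on the curve and lies in both domains.*

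*(b) Let $y$ be holomorphic on $|t-t_0|\le h$ and let $q$ be constant. There is a solution $\mathcal C_\theta[y,q]$ of (1), entire in $x$, with Cauchy data $(y,-y-q)$ at $x=0$. It is linear in $(y,q)$ and holomorphic in $(t,D,a,g)$. For $|t-t_0|\le h/2$,*

$$|\mathcal C_\theta[y,q]|\le e^{C/h}(\sup|y|+|q|),\tag{5}$$

*uniformly for bounded $h$ and bounded complex $x,D,1/D,a,g$.*

*(c) If $\gamma$ and the Cauchy data on it are analytic on an interval $J$, they belong to an analytic solution of (1) on $\mathbb R\times J$. On compact sets, this solution depends continuously on $(D,a,g)$ and on the curve and data, taken with uniform convergence on a complex neighborhood of $J$.*

*Proof.* (a) The difference, extended by zero across the curve, is a distributional solution of (1). It is therefore analytic in $x$, and it vanishes on one side.

(b) The substitution $c=e^{ax/(2D)-(g+a^2/(4D))(t-t_0)}\phi$ gives $\phi_t=D\phi_{xx}$. The solution with Cauchy data $(\phi_0,\phi_1)$ is

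$$\phi=\sum_{k\ge0}D^{-k}\Big(\phi_0^{(k)}(t)\frac{x^{2k}}{(2k)!}+\phi_1^{(k)}(t)\frac{x^{2k+1}}{(2k+1)!}\Big).\tag{6}$$

Since $|\phi_i^{(k)}|\le k!(2/h)^k\sup|\phi_i|$ and $k!/(2k)!\le1/k!$, we obtain (5).

(c) The curve is noncharacteristic, so the Cauchy–Kovalevskaya theorem gives a solution near each of its points. Series (6), based on the vertical line through that point, extends it to all $x$. The extensions agree by (a). The majorants are uniform for convergent data, so Montel's theorem and (a) give continuity. ∎

By Cauchy's estimates, (5) also holds for derivatives in $x$ and in $(D,a,g)$. Between events, we regard $c$ as extended to all $x$ by Lemmas 1 and 2.

## IV. The Echo of an Event

In this section, we shift time so that one event occurs at $t=0$, and write

$$b=q(0^+)-q(0^-),\qquad L=l(0),\qquad v=\dot l(0).$$

Let $(c^\circ,l^\circ)$ be the *held solution*, obtained by keeping the old input after the event. By Lemma 1, its output $y^\circ$ is the analytic continuation of $y$ from $t<0$, so it is determined by the record. Choose $h>0$ such that the held solution is analytic on $[-h,h]$ and this interval contains no other event. Lemma 2 extends $c^\circ$ to $\mathbb R\times[-h,h]$.

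**Definition 1.** For $s>0$, let $\lambda_-(s)<0<\lambda_+(s)$ be the roots of

$$D\lambda^2-a\lambda-g=s.\tag{7}$$

The *response* and the *echo* of the event are

$$Y(s)=\int_0^he^{-st}(y-y^\circ)\,dt,\qquad E(s)=1+\frac sb\big(1+\lambda_-(s)\big)Y(s).$$

Put $u=c-c^\circ$ on $0\le x\le l(t)$, and

$$\eta(t)=u(l(t),t),\qquad N(s)=\int_0^he^{-st}|\eta|\,dt.$$

**Lemma 3.** *As $s\to\infty$,*

$$N(s)\sim\frac{2D|b|}{\ell s^2}\exp\Big(-L\sqrt{s/D}+\frac{(a-v)L}{2D}\Big),\tag{8}$$

$$E(s)\sim2\exp\Big(-2L\sqrt{s/D}-\frac{Lv}{D}\Big).\tag{9}$$

*Proof.* The function $u$ solves (1), vanishes at $t=0$, and satisfies $u_x+u=-b$ at $x=0$. For $z=l-l^\circ$ we have $\dot z=r\eta+O(|z|)$, so

$$|z(t)|\le C\int_0^t|\eta|.\tag{10}$$

At the cone, $\ell\dot\eta+Du_x(l,t)=H$, where

$$H=F(c_{\rm c})-Dc^\circ_x(l,t)-\ell\big(c^\circ_t(l,t)+r(c_{\rm c}-c_\infty)c^\circ_x(l,t)\big).$$

This is a smooth function of $(l,c_{\rm c},t)$ that vanishes along the held solution. Hence $|H|\le C(|\eta|+|z|)$. Changing the signs of $u,\eta,H,b$ if necessary, we assume $b>0$.

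*Step 1: a weighted identity.* For large $s$, we use the positive adjoint solutions

$$\psi_1=e^{-st-\lambda_+x},\qquad \psi_2=e^{-st}\big(e^{-\lambda_-x}+k_se^{-\lambda_+x}\big),\qquad k_s=-\frac{1+\lambda_+}{1+\lambda_-}\to1.$$

For either one, set

$$\Psi(t)=\psi(l(t),t),\qquad R\psi=\big(D\psi_x+(D+a)\psi\big)(0,t),$$

$$m(t)=\ell s+a-\dot l+(D-\ell\dot l)\frac{\psi_x}{\psi}(l(t),t)=\ell s+O(\sqrt s).$$

Then $\Psi$ is decreasing, $R\psi_1=D(1+\lambda_-)e^{-st}<0$, and $R\psi_2=0$. For a function $\phi$ with tip value $\phi_{\rm c}$, integration by parts gives

$$\begin{aligned}\frac d{dt}\Big[\int_0^l\phi\psi\,dx+\ell\phi_{\rm c}\Psi\Big]={}&\int_0^l(\phi_t-D\phi_{xx}+a\phi_x+g\phi)\psi\,dx\\&-D\big((\phi_x+\phi)\psi\big)(0,t)+\phi(0,t)R\psi\\&+\big(\ell\dot\phi_{\rm c}+D\phi_x(l,t)-m\phi_{\rm c}\big)\Psi.\end{aligned}\tag{11}$$

Let $I=\int_0^h|\eta|\Psi\,dt$, and write $I_1,I_2$ for the two choices of $\psi$. By (10) and the monotonicity of $\Psi$, we have $\int_0^h|H|\Psi\le CI$.

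*Step 2: the negative part of $\eta$ is negligible.* We use Kato's convexity argument. Apply (11) to $\phi=j(u)$, where $j$ is a smooth convex approximation of $u^-=\max(-u,0)$. Choose it with $j(0)=0$, $j\ge0$, $-1\le j'\le0$, and $j(u)-uj'(u)\to0$ uniformly.

The terms $-Dj''u_x^2\psi$, $Dbj'\psi(0,t)$ and $jR\psi$ are nonpositive. The bracket on the left of (11) is zero at $t=0$ and nonnegative at $t=h$. In the limit,

$$\int_0^hm\,\eta^-\Psi\,dt\le\int_0^h|H|\Psi\,dt\le CI.$$

Since $\eta=|\eta|-2\eta^-$, it follows that

$$\int_0^h(m\eta-H)\Psi\,dt=\ell sI\,(1+o(1)).$$

Now apply (11) to $\phi=u$. The terms at $t=h$ are $O(e^{-sh/2})$, and the two test functions give

$$\frac{Db}{s}E(s)=\ell sI_1(1+o(1))+O(e^{-sh/2}),\qquad I_2\sim\frac{2Db}{\ell s^2}.\tag{12}$$

*Step 3: the motion of the tip.* Put $\nu=\sqrt{s/D}$, so that $\lambda_\pm=\pm\nu+a/(2D)+o(1)$. Given $\epsilon>0$, decrease $h$ until $|l(t)-L-vt|\le\epsilon t$ on $[0,h]$. This changes $N,I_1,I_2,E$ only by terms exponentially small in $s$.

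For large $s$ we have $|\lambda_\pm(l(t)-L)\mp\nu vt|\le2\epsilon\nu t$. Therefore

$$N(s-\nu(v-2\epsilon))\le(1+o(1))\,e^{\lambda_-L}I_2\le N(s-\nu(v+2\epsilon)),\tag{13}$$

$$N(s+\nu(v+2\epsilon))\le e^{\lambda_+L}I_1\le N(s+\nu(v-2\epsilon)).\tag{14}$$

For fixed $k$, the number $\sigma=s+k\nu$ satisfies $\sigma\sim s$ and $\sqrt{\sigma/D}=\nu+k/(2D)+o(1)$. Thus (12) and (13) give (8) up to a factor between $e^{-\epsilon L/D}$ and $e^{\epsilon L/D}$. Since $\epsilon$ is arbitrary, (8) holds. Inserting it in (14) gives

$$I_1\sim\frac{2Db}{\ell s^2}\,e^{-2\nu L-Lv/D},$$

and (12) yields (9). ∎

**Lemma 4.** *The function $\Delta=c_{\rm c}-c_{\rm c}^\circ$ does not vanish identically on any interval $(0,t)$. Moreover, $\int_0^t|\Delta|=O(t^k)$ as $t\downarrow0$, for every $k$. Consequently, on no interval $(0,t)$ does $c_{\rm c}$ agree with a function analytic at $0$.*

*Proof.* We have $\Delta=\eta+O(|z|)$, so (10) gives $\int_0^he^{-st}|\Delta|\,dt\sim N(s)$. By (8), this is not exponentially small in $s$, which proves the first claim. Taking $s=1/t$ proves the second. No function analytic at $0$ has both properties, and $c_{\rm c}^\circ$ is analytic at $0$. ∎

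## V. Main Results

This section establishes reconstruction and uniqueness, their failure for some smooth inputs, and stability.

### A. Reconstruction from the soma

**Theorem 1.** *For any solution with a sample-based input, the record on any neighborhood of an event determines $D,a,g$ and the length $L$ and speed $v$ at that event. With $\Lambda(s)=-1-b/(sY(s))$ and limits taken as $s\to\infty$,*

$$D=\lim\frac{s}{\Lambda^2},\qquad a=\lim\frac{D\Lambda^2-s}{\Lambda},\qquad g=\lim(D\Lambda^2-a\Lambda-s),$$

$$L=-\lim\frac{\log E(s)}{2\sqrt{s/D}},\qquad v=-\frac DL\lim\Big(\log\frac{E(s)}2+2L\sqrt{s/D}\Big).$$

*Proof.* Since $E\to0$, we have $Y\sim b\sqrt D\,s^{-3/2}$ and $\lambda_-=\Lambda+O(\sqrt s\,E)$. By (9), this error decays faster than every power of $s$. The first three formulas follow from (7). They determine $E$, and the last two follow from (9). ∎

The formulas involve neither the initial state nor the four constants of the growth cone.

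**Theorem 2.** *Let two solutions on $[0,T]$ have the same record, with a sample-based input. Suppose that $r=\hat r$, or that $\dot l$ takes different values at two events. Then $\theta=\hat\theta$, and the solutions coincide on $[0,T]$.*

*Proof.* By Theorem 1, the constants $D,a,g$ agree, as do the lengths and speeds at all events. By Lemma 2(a), $c=\hat c$ for $x\le\min(l,\hat l)$. Hence the cone concentrations agree at each event, and

$$r(c_{\rm c}(t_j)-c_\infty)=\hat r(c_{\rm c}(t_j)-\hat c_\infty).$$

Either hypothesis now gives $r=\hat r$ and $c_\infty=\hat c_\infty$. Thus

$$\Big|\frac d{dt}(l-\hat l)\Big|\le r\big(\|c_x\|_\infty+\|\hat c_x\|_\infty\big)|l-\hat l|.\tag{15}$$

Gronwall's inequality, applied forward and backward from $t_1$, gives $l\equiv\hat l$. The solutions therefore coincide. Subtracting the cone equations leaves

$$(\ell-\hat\ell)(\dot c_{\rm c}+gc_{\rm c})+(\rho-\hat\rho)\,r(c_{\rm c}-c_\infty)=0.\tag{16}$$

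If $(\ell,\rho)\ne(\hat\ell,\hat\rho)$, then $c_{\rm c}$ is constant or solves a linear ODE with constant coefficients. Both alternatives contradict Lemma 4. ∎

### B. Indistinguishable axons

**Theorem 3.** *Call two distinct solutions with the same constants and the same record an indistinguishable pair. The input need not be sample-based.*

*(a) The input of an indistinguishable pair is real analytic in the interior of the time interval.*

*(b) For every $\theta$ and every $L>0$, there is an indistinguishable pair on some time interval, with positive concentrations and $\hat l-l>L$.*

*(c) Fix $T,\epsilon>0$, lengths $0<L_1<L_2$, and all constants except $g$. For every sufficiently small $g>0$, there is an indistinguishable pair on $[0,T]$ with positive concentrations and initial lengths within $\epsilon$ of $L_1$ and $L_2$.*

*Proof.* (a) The profiles agree on their common domain by Lemma 2(a). By (15), the lengths never meet, so we may assume $l<\hat l$. Then $\hat c$ satisfies (3) on both curves, and its restriction to the region between them solves the two-cone system. By Lemma 1, $l$ and $c_{\rm c}$ are analytic, and so is $p$ by (3). By Lemma 2(a),(c), the function $c$ extends analytically to all $x$. Equation (2) shows that $q$ is analytic.

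(b) Start the two-cone system from $c\equiv c_\infty$ on an interval of length $2L$. Near a small positive time, the solution is positive and the interval is longer than $L$. By Lemmas 1 and 2, the solution extends analytically to all $x$, and it remains positive slightly to the left of the interval. Place the origin there and define $q$ by (2). The restrictions to $[0,l(t)]$ and $[0,\hat l(t)]$ form the required pair.

(c) For $g=0$ we have $F(c_\infty)>0$, so $F$ has a root $\bar c>c_\infty$. The two-cone system then has the solution $c\equiv\bar c$ with ends $L_i+r(\bar c-c_\infty)t$. Use its state at $t=-1$ as initial data for small $g>0$.

By Lemma 1, the solution exists on $[-1,T+1]$. As $g\to0$, its ends and their Cauchy data converge on a complex neighborhood of $[0,T]$. By Lemma 2(c), its extension converges to $\bar c$ on compact sets. Define $q$ by (2) and restrict as in (b). ∎

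### C. Stability analysis

We first state the stability theorem and then prove it through three lemmas.

**Theorem 4.** *Fix a sample-based input on $[0,T]$, a time $\tau\in(0,t_1)$, and $M>1$. Consider two solutions with this input, each satisfying*

$$\theta\in[M^{-1},M]^7,\qquad M^{-1}\le l(t)\le M,\qquad\|f(\cdot,t)\|_{H^1}\le M\quad\text{on }[0,T].$$

*Suppose that $r=\hat r$, or that $|\dot l(t_i)-\dot l(t_j)|\ge M^{-1}$ for two events. Then*

$$|\theta-\hat\theta|+\sup_{\tau\le t\le T}\operatorname{dist}(t)\le C\,\|y-\hat y\|_{C[0,T]},\tag{17}$$

*where $C$ depends only on $T$, the input, $\tau$ and $M$.*

The first lemma reduces the problem to eight scalar unknowns. Its proof uses the telescoping method of [16], [17].

**Lemma 5.** *Fix a solution. For any two solutions with the same input whose constants, and states on $[\tau/4,T]$, are sufficiently close to those of the fixed one,*

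$$\sup_{[\tau,T]}\operatorname{dist}\le Cd,\qquad d:=\|y-\hat y\|_{C[0,T]}+|\theta-\hat\theta|+|l(t_1)-\hat l(t_1)|.$$

*Proof.* By Theorem 2 we may assume $d>0$. Put $Q(t)=d+\operatorname{dist}(t)$. Let $\tau/2\le t<t+h\le\sigma\le t_1$.

By Lemma 1, the difference $y-\hat y$ continues holomorphically from the first hold interval to the disc of radius $\alpha h$ about $\sigma$. It is bounded by $CQ(t)$ on the disc and by $d$ on the left radius. By the two-constants theorem, it is at most $Cd^\beta Q(t)^{1-\beta}$ on the disc of half the radius, where $\beta\in(0,1)$ is an absolute constant.

Write

$$c-\hat c=\mathcal C_\theta[y-\hat y,0]+(\mathcal C_\theta-\mathcal C_{\hat\theta})[\hat y,q].$$

On a fixed interval $[0,\bar l]$ containing both axons, (5) gives

$$\|c(\cdot,\sigma)-\hat c(\cdot,\sigma)\|_{C^1[0,\bar l]}\le e^{C/h}d^\beta Q(t)^{1-\beta}.$$

Applied on discs of radius $\alpha\tau/4$, (5) also bounds $c$ and $\hat c$ in $C^2[0,\bar l]$, uniformly on $[\tau/2,t_1]$. Hence

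$$\Big|\frac d{d\sigma}(l-\hat l)\Big|\le C\big(|l-\hat l|+\|c-\hat c\|_{C[0,\bar l]}+d\big).$$

Integrating backward from $t_1$ to $t+h$ and combining these bounds, we obtain

$$\log\frac{Q(t+h)}d\le\frac Ch+(1-\beta)\log\frac{Q(t)}d.$$

Iterate this along the times $\frac\tau2(1+\gamma^k)$, $k\ge0$, where $1-\beta<\gamma<1$. The function $\log(Q/d)$ is bounded for the given pair, so the remainder tends to zero and

$$\log\frac{Q(\tau)}d\le C\sum_{k\ge0}\Big(\frac{1-\beta}{\gamma}\Big)^k<\infty.$$

Lemma 1, applied on each hold interval, carries this estimate from $\tau$ to $T$. ∎

Suppose now that Theorem 4 is false. Then there are pairs, indexed by $n$, for which the left side of (17) exceeds $n\varepsilon_n$, where $\varepsilon_n=\|y_n-\hat y_n\|_{C[0,T]}$. The a priori bounds force $\varepsilon_n\to0$.

Testing (4) with $-w_{\xi\xi}$ bounds both sequences in $\mathbb E$ on each hold interval. By the Aubin–Lions lemma, a subsequence converges weakly in $\mathbb E$ and strongly in $L^2(V)$, and its scalar components converge uniformly. We may also assume that the constants converge. The two limits are solutions with the same record, and they satisfy the hypothesis of Theorem 2. They are therefore one solution $(c,l,\theta)$.

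Along a further subsequence, the states converge in $V$ at some time in $(0,\tau/4)$. By Lemma 1, they converge uniformly on $[\tau/4,T]$. Lemma 5 applies, so $0<d_n\to0$ and $\varepsilon_n/d_n\to0$. The functions $(\hat l_n-l_n)/d_n$ are bounded in $C^1[\tau,T]$. After one more extraction,

$$\frac{\hat\theta_n-\theta_n}{d_n}\to\delta\theta,\qquad\frac{\hat l_n-l_n}{d_n}\to\zeta\ \text{ uniformly},\qquad|\delta\theta|+|\zeta(t_1)|=1.\tag{18}$$

The function $\zeta$ is Lipschitz. We denote the components of $\delta\theta$ by $\delta D,\delta a$, and so on.

**Lemma 6.** *We have $\delta D=\delta a=\delta g=0$.*

*Proof.* Use the notation of Section IV at $t_1$. By Lemma 1, $h$ can be chosen independently of large $n$. Let $\chi(x)$ be a smooth cutoff that equals $1$ near $0$ and vanishes before all the tips. Identity (11), with $\phi=\chi u$ and $\psi=\psi_1$, gives

$$\frac{Db}s(E-e^{-sh})=\int\chi u\psi_1\big|_{t=h}\,dx-\int_0^h\!\!\int u\psi_1\big(D\chi''+(a-2D\lambda_+)\chi'\big)\,dx\,dt.$$

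The kernels multiplying $u$, and their derivatives in $\theta$, are $O(e^{-k\sqrt s})$ for some $k>0$. By Lemmas 1 and 5, $\hat u_n-u_n=O(d_n)$ in $C([0,h];L^2(\operatorname{supp}\chi))$. After decreasing $k$, we obtain

$$|\hat E_n(s)-E_n(s)|\le Cd_ne^{-k\sqrt s}.\tag{19}$$

The functions $(\hat y_n^\circ-y_n^\circ)/d_n$ are holomorphic and uniformly bounded on a complex neighborhood of $[-h,h]$. They tend to zero on $[-h,0]$, and hence on $[-h,h]$ by Vitali's theorem. Thus $(\hat Y_n-Y_n)/d_n\to0$ for each $s$.

Divide (19) by $d_n$ and pass to the limit. This gives $sY\,\delta\lambda_-=O(e^{-k\sqrt s})$, where $\delta\lambda_-$ is the derivative of $\lambda_-$ in the direction $\delta\theta$. Since $Y\sim b\sqrt D\,s^{-3/2}$, differentiating (7) yields

$$\delta D\,\lambda_-^2-\delta a\,\lambda_--\delta g=(a-2D\lambda_-)\,\delta\lambda_-\to0.$$

As $\lambda_-\to-\infty$, the three coefficients vanish. ∎

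Near each open hold interval in $(\tau,T)$, the normalized differences of outputs and lengths are holomorphic and locally bounded. By Vitali's theorem, they converge with all derivatives to $0$ and $\zeta$, respectively. Lemmas 2(b) and 6 then give $(\hat c_n-c_n)/d_n\to0$ with all derivatives, locally uniformly in $(x,t)$.

The normalized differences of $c_{\rm c}$ and $p$ therefore tend to $p\zeta$ and $c_{xx}(l,t)\zeta$. We pass to the limit in (3), using $Dc_{xx}(l,t)=\dot c_{\rm c}+(a-\dot l)p+gc_{\rm c}$. Between events, the result is

$$\dot\zeta=rp\zeta+\omega,\qquad\dot S+gS+\rho\dot\zeta+\delta\rho\,\dot l=0,\tag{20}$$

where

$$\omega=\delta r\,(c_{\rm c}-c_\infty)-r\,\delta c_\infty,\qquad S=(\delta\ell+\zeta)c_{\rm c}+\ell p\zeta.$$

**Lemma 7.** *At every event, $\zeta(t_j)=\omega(t_j)=0$.*

*Proof.* Shift the event to $0$, and substitute

$$p\zeta=\big(S-(\delta\ell+\zeta)c_{\rm c}\big)/\ell.$$

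Then (20) becomes a linear inhomogeneous system for $(\zeta,S)$, with coefficients polynomial in the continuous function $c_{\rm c}$. In particular, $S$ has one-sided limits at $0$. Multiplying the first equation of (3) by $\zeta$ gives

$$\zeta\,\dot c_{\rm c}=P(c_{\rm c},\zeta,S)\tag{21}$$

for a polynomial $P$.

Suppose $\zeta(0)\ne0$. For small $t>0$, the triple $(c_{\rm c},\zeta,S)$ then solves a nonsingular analytic ODE and has a limit at $0^+$. It extends analytically across $0$, contrary to Lemma 4. Hence $\zeta(0)=0$.

The product $p\zeta$ has one-sided limits at $0$. They vanish, because $|\zeta(t)|\le C|t|$ and $p\in L^2$. Thus $S$ is continuous at $0$, and $\dot\zeta(0^+)=\omega(0)$.

Let $(\zeta^\circ,S^\circ)$ solve the linear system with $c_{\rm c}^\circ$ in place of $c_{\rm c}$, and agree with $(\zeta,S)$ for $t<0$. These functions are analytic near $0$, so $(c_{\rm c}^\circ,\zeta^\circ,S^\circ)$ satisfies (21) on both sides. Put

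$$Z=(\Delta,\ \zeta-\zeta^\circ,\ S-S^\circ).$$

By Gronwall's inequality, the last two components are $O(\int_0^t|\Delta|)$. Lemma 4 therefore gives

$$\int_0^t|Z|=O(t^k)\quad\text{for every }k.\tag{22}$$

Suppose $\omega(0)\ne0$. Then $|\zeta(t)|\ge t/C$ for small $t>0$. Subtracting the two versions of (20) and (21) gives $|\dot Z|\le C|Z|/t$. By Lemma 4, $Z(t')\ne0$ for some small $t'>0$. Hence $|Z(t)|\ge|Z(t')|(t/t')^C$ on $(0,t')$, which contradicts (22). ∎

We now complete the proof of Theorem 4. Along a subsequence, the same one of its two hypotheses holds for every pair. Under the first, $\delta r=0$. Under the second, $c_{\rm c}$ takes different values at two events, and Lemma 7 again gives $\delta r=0$. In both cases, $\omega(t_1)=0$ implies $\delta c_\infty=0$.

It follows that $\dot\zeta=rp\zeta$ with $p\in L^2$ and $\zeta(t_1)=0$, so $\zeta\equiv0$. The second equation of (20) becomes

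$$\delta\ell\,(\dot c_{\rm c}+gc_{\rm c})+\delta\rho\,r(c_{\rm c}-c_\infty)=0.$$

As in (16), Lemma 4 forces $\delta\ell=\delta\rho=0$. This contradicts (18) and proves Theorem 4. ∎

## VI. Numerical Example

We indicate the scales by evaluating (9); no simulation is reported. The constants of [4] include $D=10^{-11}\,\mathrm{m^2/s}$, $\ell=4\,\mu\mathrm m$ and $rc_\infty\approx0.21\,\mu\mathrm{m/s}$. For $L=12\,\mu\mathrm m$, the diffusion time is $L^2/D=14.4\,\mathrm s$. If $c_{\rm c}=1.5c_\infty$ at the event, growth multiplies the leading term of the echo by $e^{-Lv/D}\approx0.88$.

The proof of Lemma 3 uses $\ell s\gg\sqrt{Ds}$, that is, $s\gg0.625\,\mathrm s^{-1}$. Already at $s=2.5\,\mathrm s^{-1}$, the right side of (9) is about $10^{-5}$. The limits in Theorem 1 are therefore intended for exact data.

For noisy data, the relevant statement is Theorem 4. Under its hypotheses, if the measurement error and the misfit of a candidate model are each at most $\varepsilon$, then the candidate's constants, and its state on $[\tau,T]$, are within $2C\varepsilon$ of the true ones. The constant $C$ comes from compactness and has not been estimated.

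## VII. Conclusion

Each jump of a sample-based input reveals the length and speed of the axon to a sensor at the soma. Two jumps at different speeds, or one if $r_{\rm g}$ is known, determine the whole nonlinear model, with Lipschitz stability under a priori bounds. Some analytic inputs leave even the length undetermined. We have not settled whether one jump always determines $r_{\rm g}$ as well, and we have not designed a recursive observer or an output-feedback law based on this measurement.
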